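# Optimal order and number of block visits in decomposition pursuit for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse solution, decomposition pursuit, Gauss–Seidel order, communication lower bound, Gaussian matrix

**Abstract**

A decomposition method for a sparse linear inverse problem splits the measurement matrix into $p$ column blocks and works on one block at a time. We ask how many block visits such a method needs and in which order it should make them. We consider $m\geqslant CK\ln n$ noiseless Gaussian measurements of a $K$-sparse signal in $\mathbb R^n$, wide blocks, and methods that exchange at most $n^{1/10}$ bits but compute without restriction. For any amplitudes and any assignment of them to blocks, with random positions inside the blocks, no such method can outrun a simple deterministic peeling process. A pursuit algorithm keeps up with this process, with a threshold larger by a constant factor. When the budget is large enough for that algorithm, the Gauss–Seidel order is optimal among fixed orders and needs exactly $K(p-1)+1$ visits at very high accuracy. Adaptive orders reduce this number asymptotically to $pK/2$, but gain nothing to first order at moderate accuracy. For $p\to\infty$ we determine the whole transition between these regimes.

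## 1. Introduction

Let $x^*\in\mathbb R^n$ be an unknown signal with at most $K$ nonzero entries, observed through
$$y=Ax^*,\qquad A\in\mathbb R^{m\times n},\quad m\ll n. \tag{1.1}$$
For large problems, Zhao, Sun, Liu and Yu [17] proposed *general decomposition pursuit* (GDP). It writes $A=[A_1,\ldots,A_p]$ and solves a sparse subproblem in each block, in Gauss–Seidel order. They state a linear error bound under the restricted isometry property (RIP), leave the inner solver free, and remark that a Jacobi order could also be used.

Since each subproblem is small, the natural measure of cost is the number of block visits. Suppose that the inner solver is arbitrarily powerful. How many visits are still needed, and is the Gauss–Seidel order the right one? Three lines of earlier work bear on this question.

**Greedy and thresholding methods.** Under the RIP, subspace pursuit and hard thresholding pursuit converge linearly and terminate in $O(K)$ iterations [3, 5, 8]. Orthogonal matching pursuit with Gaussian matrices is analysed in [7, 15], and versions that select all columns above a threshold appear in [6, 11]. These results concern particular algorithms with access to the whole matrix.

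**Column-partitioned methods.** Basis pursuit and approximate message passing have column-partitioned versions [12, 13]. Chen, Luo and Zhang [4] bound the number of rounds from below for worst-case convex problems, assuming that the iterates lie in prescribed linear spans. The total number of bits needed for feature-distributed regression is studied in [18].

**Communication lower bounds.** Unconditional bounds on rounds are known for pointer chasing [14, 16] and for specially constructed two-dimensional linear programs [1]. They do not apply to (1.1) with a Gaussian matrix.

This paper makes three contributions. They concern Gaussian matrices with $m\geqslant CK\ln n$, blocks of at least $n^{9/10}$ columns, and methods that exchange $B\leqslant n^{1/10}$ bits in total.

First, we prove that every such method is limited, visit by visit, by *peeling*. In this process a visit removes the entries of the current block that exceed $\kappa$ times the norm of what remains in the other blocks, where $\kappa$ is of order $\sqrt{\ln n/m}$. The bound holds for every list of amplitudes and every assignment of them to blocks, with random positions inside the blocks. It covers adaptively chosen orders (theorem 5.2).

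Second, we give an algorithm that keeps up with peeling (theorem 4.2). The thresholds in the two bounds differ by a constant factor. Both equal $(1+o(1))\sqrt{2\ln n/m}$ when $K\leqslant B=n^{o(1)}$, the blocks have $n^{1-o(1)}$ columns and $K\ln n=o(m)$.

Third, we determine the best order. For a relative error $\epsilon\leqslant1/e$, put
$$L=\ln\frac1\epsilon,\qquad \Gamma=\frac m{K\ln n},\qquad q_\epsilon=\min\Big\{K,\ \frac{2L}{\ln(\Gamma L)}\Big\}. \tag{1.2}$$
Let $\psi$ be the piecewise linear function with $\psi(s)=s/(s+1)$ at the integers $s\geqslant0$. If $B\geqslant CpKm\ln(n/\epsilon)$ and $q_\epsilon\to\infty$, the least number of visits is as follows, up to a factor $1+o(1)$ (theorem 6.4).

| Order | Visits |
|---|---|
| Jacobi | $p\,q_\epsilon$ |
| best fixed order (Gauss–Seidel) | $(p-1)\,q_\epsilon$ |
| adaptive, if $K\geqslant pq_\epsilon$ | $(p-1)\,q_\epsilon$ |
| adaptive, if $q_\epsilon=K$ | $pK/2$ |
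| adaptive, if $p\to\infty$ | $p\,\psi(K/q_\epsilon)\,q_\epsilon$ |

In particular, the optimal convergence is superlinear. We also show that, for fixed orders, the RIP alone cannot guarantee more than a linear rate during the first $K-1$ laps through the blocks (proposition 6.3).

## 2. Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, $[k]=\{1,\ldots,k\}$, $a_j$ is column $j$ of $A$, and $S=\operatorname{supp}(x^*)\neq\emptyset$. Block $i$ has index set $I_i$ and $n_i$ columns, and $p\geqslant2$. We write $\varphi=\mathcal N(0,I_m/m)$ and call $A$ *Gaussian* if its columns are independent with law $\varphi$. The letters $C,C_0$ denote large absolute constants.

**Definition 2.1.** A *decomposition method* with budget $B$ makes $T$ visits. Visit $t$ goes to a block $\beta_t$ determined by the earlier messages. That block posts a message $\mu_t$, which is any measurable function of $y$, $A_{\beta_t}$ and the earlier messages. The output $\widehat x$ is a function of $y$ and all messages. All choices may also use a shared random seed.

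The admissible messages at a visit form a prefix-free set of nonempty binary strings, determined by the earlier messages. Their total length never exceeds $B$.

Thus $T\leqslant B$, and for a given seed the transcript $\pi_{\leqslant t}=(\mu_1,\ldots,\mu_t)$ takes at most $2^B$ values. An order is *fixed* if $\beta_1,\ldots,\beta_T$ is a deterministic sequence. A *Jacobi* method visits all $p$ blocks in each round and uses only messages from earlier rounds.

GDP, with any inner solver and with its exchanged quantities held to finite precision, is a decomposition method with the cyclic order $1,\ldots,p,1,\ldots$. In each iteration a block posts its allocation and its candidate entries and columns for the two projection steps.

**Definition 2.2.** Given $\kappa>0$ and an order, the *peeling process* starts from $U_0^\kappa=S$ and sets
$$U_t^\kappa=U_{t-1}^\kappa\setminus\big\{j\in I_{\beta_t}:\ |x^*_j|>\kappa\,\|x^*_{U^\kappa_{t-1}\setminus I_{\beta_t}}\|\big\}.$$

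**Definition 2.3.** Put $t_0=1$, and let $t_k$ be the first time such that every block is visited during $[t_{k-1},t_k]$. The order has $q$ *laps* if $q$ is the largest index with $t_q\leqslant T$.

Every order has $q\leqslant\lfloor(T-1)/(p-1)\rfloor$, with equality for the cyclic order.

**Lemma 2.4** [9, theorem 9.26]. *Let $G$ be an $m\times k$ matrix of independent standard normal entries, with $k\leqslant m$, and let $v>0$. Each of the events $\sigma_{\max}(G)>\sqrt m+\sqrt k+v$ and $\sigma_{\min}(G)<\sqrt m-\sqrt k-v$ has probability at most $e^{-v^2/2}$.*

## 3. Orthogonal decomposition pursuit

The algorithm passes the selected columns from block to block, so that all allocations are refitted at every step. Its selection test is that of [6, 7, 11]. We call it *orthogonal decomposition pursuit* (ODP).

**ODP.** Input $y$, $K$, $\epsilon\in(0,1)$, $\eta\in[1/n,1)$ and an order rule, which may use $y$, the posted data and the seed. Set
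$$\theta=\sqrt{2\ln(nK/\eta)},\qquad \gamma=\frac{\eta\epsilon}{100\,nmK^{3/2}}.$$

**S1** Draw $\theta_0,\ldots,\theta_{K-1}$ independently and uniformly from $[\theta,\theta+1]$. Set $\Omega=\emptyset$ and $r=y$.

**S2** Choose a block $i$ by the order rule.

**S3** Test each $j\in I_i\setminus\Omega$ for
$$\sqrt m\,|a_j^Tr|>\theta_{|\Omega|}\|r\|. \tag{3.1}$$
If no index passes, end the visit and return to S2. Otherwise add the passing indices to $\Omega$, and post them together with their columns rounded entrywise to accuracy $\gamma$. Let $r$ be the residual of the least-squares fit of $y$ by all posted columns. Halt if $\|r\|\leqslant\epsilon\|y\|/6$, and otherwise repeat S3.

**S4** On halting, or after $T$ visits, return the least-squares coefficients $\widehat x$, supported on $\Omega$.

**Remark 3.1.** In the Jacobi version, all blocks apply (3.1) once per round with the same $r$ and $\Omega$. Both versions stop when $|\Omega|\geqslant K$. A block aborts rather than post more than $K$ columns, or an entry of modulus above $2$. For $T\leqslant2pK$, a budget $B\geqslant C_0pKm\ln(n/\epsilon)$ therefore suffices, including the bits that name the next block.

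## 4. Analysis of algorithm

### 4.1. Correlations with the residual

Fletcher and Rangan [7] described the correlations of columns outside $S$ by a Brownian motion. We need a corresponding description inside $S$. We obtain it by Gaussian conditioning, as in [2, 10].

**Lemma 4.1.** *Let $A$ be Gaussian, $K<m$ and $G=\sqrt mA_S$. Let $\emptyset=\Omega_0\subsetneq\Omega_1\subsetneq\cdots$ be proper subsets of $S$, and let $r_s$ be the component of $y$ orthogonal to the columns of $A_{\Omega_s}$. Suppose that $\Omega_{s+1}$, and whether it exists, is determined by $y$, $A_{\Omega_s}$, $G^Tr_0,\ldots,G^Tr_s$ and an independent seed. Put $z_s=x^*_{S\setminus\Omega_s}$. Then there are random vectors $v_s\in\mathbb R^S$ such that*
$$\sqrt m\,\frac{a_j^Tr_s}{\|r_s\|}=v_{s,j}+\frac{x_j^*}{\|z_s\|^2}\big(\sqrt m\|r_s\|-v_s^Tz_s\big),\qquad j\in S\setminus\Omega_s, \tag{4.1}$$
*and $\mathbb P(\max_s\|v_s\|_\infty>u)\leqslant2K^2e^{-u^2/4}$ for all $u>0$.*

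**Proof.** Let $W_s$ be the space of vectors supported on $S\setminus\Omega_s$ and orthogonal to $x^*$. Let $P_s$ be its orthogonal projector, and put $V_s=\operatorname{span}(r_0,\ldots,r_{s-1})$.

Before $G^Tr_s$ is revealed, we know $G$ on $W_s^\perp$ and $G^T$ on $V_s$. Each of these linear functionals was chosen from earlier information. Hence, given the past, the component of $G$ in $V_s^\perp\otimes W_s$ is standard Gaussian.

For $k\leqslant s$ we have $r_k^Tr_s=\|r_s\|^2$. Put $e_s=r_s/\|r_s\|$, $\rho_s=\|r_s\|/\|r_{s-1}\|$ and $\rho_0=0$. Then $e_s-\rho_se_{s-1}$ is orthogonal to $V_s$, so
$$e_s=\rho_se_{s-1}+\sqrt{1-\rho_s^2}\,d_s,$$
where $d_s\in V_s^\perp$ is a unit vector known from the past.

Let $g_s=P_sG^Td_s+(I-P_s)g_s'$, with $g'_s$ a fresh standard Gaussian vector. Given the past, $g_s$ is standard Gaussian. Starting from $v_{-1}=0$, define
$$v_s=\rho_sv_{s-1}+\sqrt{1-\rho_s^2}\,g_s.$$
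If $\rho_s=1$, or if the sequence has ended, put $v_s=v_{s-1}$. Since $W_s\subseteq W_{s-1}$, induction gives $P_sG^Te_s=P_sv_s$. Also $z_s^TG^Te_s=\sqrt m\|r_s\|$. These two identities give (4.1).

For the tail bound, let $f(v)=e^{v^2/4}$ and $w=2\rho^2/(1+\rho^2)\in[0,1]$. For a standard normal $g$,
$$\mathbb E f\big(\rho v+\sqrt{1-\rho^2}\,g\big)=\sqrt{2-w}\,f(v)^w\leqslant(\sqrt e)^{1-w}f(v)^w\leqslant f(v)+1.$$
Thus $f(v_{s,j})+K-1-s$, for $0\leqslant s<K$, is a nonnegative supermartingale with mean at most $2K$. The maximal inequality and a union bound over $j$ finish the proof. □

### 4.2. ODP keeps up with peeling

Put
$$u=2\sqrt{\ln(2K^2/\eta)},\qquad \kappa_0=\frac{\theta+1+u}{\sqrt m-3u\sqrt K},\qquad \kappa_+=\frac{\kappa_0}{\sqrt{1-K\kappa_0^2}}.$$
Write $E=\|x^*_{S\setminus\Omega}\|$ for the current norm of the missing entries.

**Theorem 4.2.** *Let $x^*$ be a fixed $K$-sparse vector and let $A$ be Gaussian. Suppose that $\kappa_0>0$ and $K\kappa_0^2\leqslant1/2$. For either version of ODP, the following hold with probability at least $1-5\eta$.*

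*(i) Always $\Omega\subseteq S$. Until ODP halts, $E/3\leqslant\|r\|\leqslant2E$, and every index that fails (3.1) satisfies $|x^*_j|\leqslant\kappa_0E$ at that moment.*

*(ii) The error $\|\widehat x-x^*\|$ is at most $\epsilon\|x^*\|$ if ODP halts, and at most $5E$ otherwise.*

*(iii) For the sequential version with any order rule,*
$$\|\widehat x-x^*\|\leqslant\max\big\{\epsilon\|x^*\|,\ 5\|x^*_{U_T^{\kappa_+}}\|\big\}.$$

If $\eta=1/n$ and $m\geqslant C_0K\ln n$, the hypotheses hold and $\kappa_+^2\leqslant C\ln n/m$. If $\eta=1/\ln n$, $K=n^{o(1)}$ and $K\ln n=o(m)$, then $\kappa_+^2=(2+o(1))\ln n/m$.

**Proof.** As in [15], consider an ideal run that tests only indices in $S$. It uses the residual $r^\circ$ of the unrounded columns in (3.1). Its order and halting rules are those of ODP. The ideal run depends only on $A_S$ and the seed, and lemma 4.1 applies to its residuals $r_s^\circ$.

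Put $\gamma'=\gamma\sqrt{mK}\leqslant\epsilon/100$. Each of the following events fails with probability at most $\eta$.

- (a) The singular values of $A_S$ lie within $(\sqrt K+u)/\sqrt m$ of $1$, and hence in $[1/2,3/2]$.
- (b) $\max_s\|v_s\|_\infty\leqslant u$.
- (c) $\sqrt m|a_j^Tr_s^\circ|\leqslant\theta\|r_s^\circ\|$ for all $j\notin S$ and all $s$.
- (d) $\|a_j\|\leqslant2$ for all $j$.
- (e) For all $j$ and $s$, the number $\sqrt m|a_j^Tr_s^\circ|/\|r_s^\circ\|$ differs from $\theta_{|\Omega_s|}$ by more than $48\sqrt m\gamma'/\epsilon$.

Events (a) and (d) follow from lemma 2.4, and (b) from lemma 4.1. For (c), the columns outside $S$ are independent of the ideal run. For (e), the threshold $\theta_k$ is independent of $A$ and of the set of size $k$ reached by the run, if there is one. The failure probability is therefore at most $96nK\sqrt m\gamma'/\epsilon\leqslant\eta$.

Assume (a)–(e). Rounding changes $A_\Omega$ by at most $\gamma'$ in operator norm, so it changes the projector onto its range by at most $2\gamma'$. Before halting,
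$$\|r-r^\circ\|\leqslant2\gamma'\|y\|\leqslant12\gamma'\|r\|/\epsilon\leqslant\|r\|/8.$$
The normalized test statistics for $r$ and $r^\circ$ thus differ by at most $48\sqrt m\gamma'/\epsilon$. By (c) and (e), ODP makes the same selections as the ideal run.

By (a), $\|r^\circ\|/E$ lies between the extreme singular values of $A_S$. This gives $E/3\leqslant\|r\|\leqslant2E$. If $j\in S$ fails the test, then (4.1), (a) and (b) give
$$\frac{|x_j^*|}E\big(\sqrt m-\sqrt K-u-u\sqrt K\big)\leqslant\theta+1+u.$$
This proves (i).

Next, $\|A_S(\widehat x-x^*)\|\leqslant\|r\|+\gamma'\|\widehat x\|$, so $0.49\|\widehat x-x^*\|\leqslant\|r\|+\gamma'\|x^*\|$. If ODP halts, then $\|r\|\leqslant\epsilon\|x^*\|/4$. Otherwise $\gamma'\|x^*\|\leqslant0.12\|r\|$ and $\|r\|\leqslant2E$. This proves (ii).

At the end of a visit to block $i$ without halting, (i) gives
$$E^2\leqslant\|x^*_{(S\setminus\Omega)\setminus I_i}\|^2+K\kappa_0^2E^2.$$
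Hence every missing entry of that block is at most $\kappa_+\|x^*_{(S\setminus\Omega)\setminus I_i}\|$ in modulus. By induction, $S\setminus\Omega\subseteq U_t^{\kappa_+}$ after visit $t$. This proves (iii). □

## 5. Lower bound for arbitrary methods

We use the following random instance. Fix amplitudes $|\xi_1|\geqslant\cdots\geqslant|\xi_{K'}|>0$, where $K'\leqslant K$. Let $b_1,\ldots,b_{K'}\in[p]$ be labels, possibly random. Each block contains $K$ disjoint sections of $N=\lfloor\min_in_i/K\rfloor$ columns. Choose $J_l$ uniformly in section $l$ of block $b_l$, independently over $l$.

Let $c=(c_1,\ldots,c_{K'})$ be random vectors independent of these choices. Put $c_l$ in column $J_l$, and fill the other columns independently from $\varphi$. Finally, let $x^*_{J_l}=\xi_l$ and let all other entries be zero.

We identify $J_l$ with $l$ and write $U_t=U_t^\kappa$ and $R_t=[K']\setminus U_t$. A pair $(t,l)$ is *eligible* if $l\in U_t$ and $b_l=\beta_t$. An order rule is *blind* if it uses only its earlier choices, the indices $l$ peeled at each earlier visit, and randomness independent of the labels.

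The next lemma uses two standard ideas from pointer chasing [14, 16]. The probability of a transcript factors over the blocks, and a short transcript says little about a randomly placed column. We use them to postpone the planting of each column until peeling removes it.

**Lemma 5.1.** *Let $0<a\leqslant1$ and $\Lambda\geqslant1$. For an eligible pair $(t,l)$, let $f$ be the $\varphi$-density of the law of $c_l$ given*
$$y,\qquad (c_k)_{k\in R_t},\qquad (c_k)_{k<l,\ b_k=b_l}. \tag{5.1}$$
*Suppose that, for each choice of labels and outside an event of probability $1/n$, these densities exist and satisfy $\int f^{1+a}d\varphi\leqslant\Lambda^a$ for all orders and all eligible pairs. Put*
$$\Delta=5KT\Big(\frac{2\Lambda(B+\ln n)}N\Big)^{a/(1+a)}.$$
*Then every decomposition method with budget $B$ has the following properties.*

*(i) With probability at least $1-\Delta$, $\ \|\widehat x-x^*\|\geqslant\|x^*_{U_T}\|/\sqrt2$.*

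*(ii) The joint law of the labels and the order is within total variation distance $\Delta$ of that produced by some blind rule.*

**Proof.** Assume $\Delta<1$, and fix the seed and the labels. At each visit, let the block post a uniformly random admissible message with probability $1/N$. This changes the law by at most $T/N$ in total variation and makes all message probabilities positive.

*Step 1: postponed planting.* For a transcript $\pi_{\leqslant t}$ and given $y$, let $\Psi_i(A_i)\in(0,1]$ be the product of the probabilities with which block $i$ posts its messages. For $V\subseteq[K']$, let $F_i^V(\pi_{\leqslant t})$ be the expectation of $\Psi_i$ when the columns $J_k$ with $k\in V$ and $b_k=i$ equal $c_k$, and all other columns are independent with law $\varphi$. The vector $y$ is held fixed in this expectation. The true law $P$ satisfies
$$P(\pi_{\leqslant T}\mid J,c)=\prod_iF_i^{[K']}(\pi_{\leqslant T}).$$

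Define a second law $Q$ with the same distribution of $(J,c)$. At visit $t$, with $i=\beta_t$, it draws the message with probability
$$F_i^{R_t}(\pi_{\leqslant t})\big/F_i^{R_t}(\pi_{\leqslant t-1}).$$
These ratios sum to one over $\mu_t$. For a fixed transcript, $Q(\pi_{\leqslant t}\mid J,c)$ depends only on $y$ and $(J_k,c_k)_{k\in R_t}$.

For $i=b_l$, put
$$\Phi_l(t)=F_i^{[l-1]}(\pi_{\leqslant t}),\qquad \ell_l(t)=F_i^{[l]}(\pi_{\leqslant t})/\Phi_l(t).$$
The ratio $\ell_l(t)$ starts at $1$ and changes only at visits to block $b_l$. Let $\ell_l$ be its value at the last time $t\leqslant T$ with $l\in U_t$. Within a block, indices are peeled in increasing order. Induction on $t$ therefore gives
$$Q(\pi_{\leqslant t}\mid J,c)\prod_{k\in R_t}\ell_k=\prod_iF_i^{R_t}(\pi_{\leqslant t}). \tag{5.2}$$
Taking $t=T$ and multiplying by the remaining ratios, we get $dP/dQ=\prod_l\ell_l$.

*Step 2: the two laws are close.* Order the eligible pairs lexicographically. Let $W$ be the product of $\min\{1,\ell_l(t)\}$ over all of them, and let $W_{t,l}$ be the product over those preceding $(t,l)$. Each $\ell_l$ equals $1$ or equals $\ell_l(t)$ for an eligible pair. Hence $dP/dQ\geqslant W$, and
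$$d_{\rm TV}(P,Q)\leqslant\mathbb E_Q(1-W),\qquad 1-W=\sum_{(t,l)\text{ eligible}}W_{t,l}\,(1-\ell_l(t))_+. \tag{5.3}$$

Put $\vartheta=2^{-B}/N$. For an eligible pair,
$$W_{t,l}\leqslant\prod_{k\in R_t}\ell_k\prod_{k\in U_t,\ b_k=b_l,\ k<l}\ell_k(t).$$
By (5.2) and $F_i^V\leqslant1$, it follows that $Q(\pi_{\leqslant t}\mid J,c)W_{t,l}\leqslant\Phi_l(t)$. There are at most $2^B$ transcripts. So, for each $(t,l)$, the outcomes with $\Phi_l(t)<\vartheta$ contribute at most $2^B\vartheta=1/N$ to the expectation in (5.3).

Now fix a transcript for which $(t,l)$ is eligible, and condition on (5.1) and on $(J_k)_{k\neq l}$. This determines $Q(\pi_{\leqslant t}\mid J,c)$ and $\Phi_l(t)$. Suppose that $\Phi_l(t)\geqslant\vartheta$.

Tilt the product law of the unplanted columns of block $b_l$ by the density $\Psi_{b_l}/\Phi_l(t)\leqslant1/\vartheta$. Let $u_j$ be the resulting $\varphi$-density of column $j$, so that $\ell_l(t)=u_{J_l}(c_l)$. Relative entropy with respect to a product measure is superadditive. Summing over section $l$ gives
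$$\sum_j\int u_j\ln u_j\,d\varphi\leqslant\ln(1/\vartheta)\leqslant B+\ln n.$$
Since $(1-v)_+^2\leqslant2(v\ln v-v+1)$ for $v\geqslant0$,
$$\frac1N\sum_j\int(1-u_j)_+^2\,d\varphi\leqslant\frac{2(B+\ln n)}N.$$

Under the conditioning, $J_l$ is uniform and independent of $c_l$, which has density $f$. When $\int f^{1+a}d\varphi\leqslant\Lambda^a$, Hölder's inequality and $(1+a)/a\geqslant2$ yield
$$\frac1N\sum_j\int(1-u_j)_+f\,d\varphi\leqslant\Big(\frac{2\Lambda(B+\ln n)}N\Big)^{a/(1+a)}=:\zeta.$$
Multiply by $Q(\pi_{\leqslant t}\mid J,c)$, take expectations, and sum over transcripts and pairs. We obtain
$$d_{\rm TV}(P,Q)\leqslant1/n+KT(1/N+\zeta).$$

*Step 3: conclusions under $Q$.* Given $y$ and the transcript, each $J_l$ with $l\in U_T$ is uniform in its section. The $N$ possible restrictions of $x^*$ to that section are at mutual distance $\sqrt2|\xi_l|$. So $\widehat x$ is at distance less than $|\xi_l|/\sqrt2$ from at most one of them. The inequality in (i) therefore fails with $Q$-probability at most $K/N$.

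Under $Q$, messages are generated from $y$ and the peeled indices, with their positions and columns. The vector $c$ and the offsets inside the sections are independent of the labels. The order under $Q$ is thus a blind rule. Since $1/n\leqslant1/N\leqslant\zeta$, all the errors add up to at most $5KT\zeta=\Delta$. □

From now on we assume that $n$ is large and
$$\min_in_i\geqslant n^{9/10},\qquad K\leqslant B\leqslant n^{1/10},\qquad m\geqslant C_0K\ln n. \tag{5.4}$$

**Theorem 5.2.** *Assume (5.4), and let $c_1,\ldots,c_{K'}$ be independent with law $\varphi$, so that $A$ is Gaussian and independent of $x^*$. For any amplitudes and labels, conclusions (i) and (ii) of lemma 5.1 hold with*
$$\kappa^2=\kappa_-^2:=\frac{\ln n}{20m},\qquad \Delta=O(n^{-1/10}).$$
*If also $\min_in_i=n^{1-o(1)}$, $B=n^{o(1)}$ and $K\ln n=o(m)$, they hold with $\kappa^2=(2-o(1))\ln n/m$ and $\Delta=o(1)$.*

**Proof.** Let $U'$ index the vectors $c_k$ that are not listed in (5.1). It contains $l$ and all elements of $U_t$ outside block $b_l$. By eligibility,
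$$\rho^2:=\xi_l^2/\|\xi_{U'}\|^2\leqslant\kappa^2\leqslant1/2.$$
The conditioning reveals $y'=\sum_{k\in U'}\xi_kc_k$. Given $y'$, the vector $c_l$ is normal with mean $\xi_ly'/\|\xi_{U'}\|^2$ and covariance $(1-\rho^2)I_m/m$. A Gaussian integral gives
$$\int f^{1+a}d\varphi=(1-\rho^2)^{-am/2}(1+a\rho^2)^{-m/2}\exp\Big(\frac{a(1+a)m\rho^2\|y'\|^2}{2(1+a\rho^2)\|\xi_{U'}\|^2}\Big).$$
The product of the first two factors is at most $e^{am\rho^4}$.

Put $\delta=(\sqrt K+\sqrt{2\ln n})/\sqrt m$. By lemma 2.4, outside an event of probability $1/n$ we have $\|y'\|\leqslant(1+\delta)\|\xi_{U'}\|$ for all $U'$ simultaneously. Lemma 5.1 therefore applies with
$$\ln\Lambda=m\kappa^2\big(\kappa^2+(1+a)(1+\delta)^2/2\big).$$

For the first claim take $a=1$. Then $\Lambda\leqslant n^{1/10}$, $N\geqslant n^{4/5}/2$ and $KT\leqslant n^{1/5}$, so $\Delta=O(n^{-1/10})$.

For the second, fix $a<1/4$ and take $\kappa^2=2(1-2a)\ln n/m$. Then $\Lambda\leqslant n^{1-a}$ for large $n$, and $\Delta\leqslant n^{o(1)-a^2/(1+a)}$. Let $a$ tend to zero slowly. □

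## 6. Optimal visiting orders

Throughout this section $\kappa_-^2=\ln n/(20m)$, and ODP is run with $\eta=1/n$.

### 6.1. Fixed orders

Let $\Pi(K,q)$ be the largest product of $q$ nonnegative integers whose sum is at most $K-1$, with $\Pi(K,0)=1$. It vanishes for $q\geqslant K$. For $1\leqslant q<K$,
$$(K/4q)^q\leqslant\Pi(K,q)\leqslant(K/q)^q. \tag{6.1}$$

**Lemma 6.1.** *Let $S=M_0\supseteq M_1\supseteq\cdots\supseteq M_q$ satisfy $\|x^*_{M_k}\|_\infty\leqslant\kappa_0\|x^*_{M_{k-1}}\|$ for $1\leqslant k\leqslant q$, where $K\kappa_0^2<1$. Then*
$$\|x^*_{M_q}\|\leqslant\kappa_+^q\,\Pi(K,q)^{1/2}\|x^*\|.$$

**Proof.** Put $M_{q+1}=\emptyset$, $E_k=\|x^*_{M_k}\|$ and $s_k=|M_k\setminus M_{k+1}|$. Since $E_{k+1}^2\leqslant K\kappa_0^2E_k^2$,
$$E_k^2\leqslant s_k\kappa_0^2E_{k-1}^2+K\kappa_0^2E_k^2.$$
Hence $E_k^2\leqslant s_k\kappa_+^2E_{k-1}^2$. Also $E_1<E_0$, so $s_1+\cdots+s_q=|M_1|\leqslant K-1$. Multiplying the inequalities proves the claim. □

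**Theorem 6.2.** *Assume (5.4) and let $A$ be Gaussian. Consider a fixed order with $q$ laps, or a Jacobi order with $q$ rounds.*

*(i) For every method there is a $K$-sparse $x^*$ such that, with probability $1-O(n^{-1/10})$,*
$$\|\widehat x-x^*\|\geqslant\tfrac12\kappa_-^q\,\Pi(K,q)^{1/2}\|x^*\|.$$

*(ii) For every $K$-sparse $x^*$, with probability at least $1-5/n$, ODP satisfies*
$$\|\widehat x-x^*\|\leqslant\max\{\epsilon,\ 5\kappa_+^q\,\Pi(K,q)^{1/2}\}\|x^*\|.$$

*In particular, let $\epsilon<\kappa_-^{K-1}/2$ and $B\geqslant C_0pKm\ln(n/\epsilon)$. The least number of visits with which a fixed order attains relative error $\epsilon$ with probability at least $1/2$ for every $K$-sparse signal is exactly $K(p-1)+1$. The cyclic order attains it.*

**Proof.** (i) We may assume $q<K$. Let $s_1,\ldots,s_q$ attain $\Pi(K,q)$. Level $0$ of the signal is a single entry equal to $1$. Level $k$ consists of $s_k$ entries, each equal to $\kappa_-$ times the norm of level $k-1$.

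For $k<q$, put level $k$ in block $\beta_{t_{k+1}}$. Put level $q$ in a block that is not visited during $[t_q,T]$. Consecutive levels then lie in different blocks.

By induction, level $k$ survives peeling at all times before $t_{k+1}$, where we set $t_{q+1}=T+1$. Indeed, before $t_k$ it is protected by level $k-1$, and during $[t_k,t_{k+1})$ its block is not visited. Hence
$$\|x^*_{U_T}\|\geqslant\kappa_-^q\,\Pi(K,q)^{1/2},\qquad \|x^*\|^2\leqslant(1-K\kappa_-^2)^{-1}\leqslant2.$$
Apply theorem 5.2 and fix the positions by averaging.

A Jacobi method can be executed in any order within each round. Let the rounds end alternately with blocks $1$ and $2$. The resulting fixed order has exactly $q$ laps.

(ii) Suppose that ODP does not halt. Let $M_k$ be the missing set after visit $t_k$, or after round $k$. By theorem 4.2(i), these sets satisfy the hypothesis of lemma 6.1. Now use theorem 4.2(ii).

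The last claim follows because $K$ laps require $K(p-1)+1$ visits, and because $\kappa_-^q\Pi(K,q)^{1/2}\geqslant\kappa_-^{K-1}$ for $q<K$. □

For $1\leqslant q<K$, the two bounds have the form $\big(\Theta(1)\,K\ln n/(qm)\big)^{q/2}$, apart from the accuracy floor $\epsilon$. The factor $1/q$ inside the power cannot be derived from the RIP. Write $\delta_k(A)$ for the least $\delta$ such that $|\|Az\|^2-\|z\|^2|\leqslant\delta\|z\|^2$ for all $k$-sparse $z$.

**Proposition 6.3.** *Assume (5.4), $0<\delta<1$ and $m\geqslant C\delta^{-2}K\ln n$. For every method with a fixed order of $q<K$ laps, there are a matrix with $\delta_{4K}(A)\leqslant\delta$ and a $K$-sparse $x^*$ such that*
$$\|\widehat x-x^*\|\geqslant\tfrac12(\delta/3)^q\|x^*\|$$
*with probability $1-O(n^{-1/10})$ over the seed.*

**Proof.** Put $\lambda=\delta/3$ and $D=q+1$, and take independent $g_1,\ldots,g_D$ with law $\varphi$. For $l<D$, let
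$$c_l=\frac{g_l-\lambda g_{l+1}}{\sqrt{1+\lambda^2}},\qquad \xi_l=\lambda^{l-1}\sqrt{1+\lambda^2}.$$
Let $c_D=g_D$ and $\xi_D=\lambda^{D-1}$. Then $y=g_1$ and $\|x^*\|^2\leqslant2$. Choose the labels as in theorem 6.2 and peel with $\kappa=\lambda$. As before, index $D$ survives.

Each $U_t$ is a final segment of $[D]$ whose first element lies outside block $\beta_t$. Consecutive labels differ. For an eligible pair $(t,l)$, the data (5.1) therefore involve only $g_1,\ldots,g_{l-1}$. Hence $f\equiv1$, and lemma 5.1 gives the error bound with $a=\Lambda=1$.

Finally, $A=GM$, where $G$ is Gaussian, $M$ has at most two nonzero entries per column, and $\|M^TM-I\|\leqslant2\lambda$. So
$$\delta_{4K}(A)\leqslant2\lambda+(1+2\lambda)\delta_{8K}(G).$$
By lemma 2.4 and a union bound over supports, $\delta_{8K}(G)\leqslant\lambda/2$ with probability at least $1-1/n$. Averaging yields the required $A$ and $x^*$. □

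### 6.2. Adaptive orders

Let $\mathcal T_{\rm Jac}$, $\mathcal T_{\rm fix}$ and $\mathcal T_{\rm ad}$ be the least numbers of visits for Jacobi, fixed and arbitrary orders, respectively. In each case a method with budget $B$ must attain relative error $\epsilon$ with probability at least $1/2$, for every $K$-sparse signal and Gaussian $A$.

**Theorem 6.4.** *Let $n\to\infty$. Assume (5.4), $\epsilon\leqslant1/e$, $B\geqslant C_0pKm\ln(n/\epsilon)$ and $q_\epsilon\to\infty$. Then*
$$\mathcal T_{\rm Jac}\sim pq_\epsilon,\qquad \mathcal T_{\rm fix}\sim(p-1)q_\epsilon,$$
*and*
$$\mathcal T_{\rm ad}\sim\begin{cases}(p-1)q_\epsilon&\text{if }K\geqslant pq_\epsilon,\\ pK/2&\text{if }q_\epsilon=K,\\ p\,\psi(K/q_\epsilon)\,q_\epsilon&\text{if }p\to\infty.\end{cases}$$

**Proof.** Write $q=q_\epsilon$. By (1.2),
$$\tfrac12q\ln(\Gamma q)\leqslant L,\quad\text{with asymptotic equality when }q<K. \tag{6.2}$$
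Fix a small $\zeta>0$. By (6.1), (6.2) and theorem 6.2, $\lceil(1+\zeta)q\rceil$ laps suffice and $\lfloor(1-\zeta)q\rfloor$ laps do not. This proves the first two claims, and it shows that $\mathcal T_{\rm ad}\leqslant(1+o(1))(p-1)q$.

Passing to subsequences, we may assume that $K/q\to\sigma\in[1,\infty]$. We may also assume that $p$ is constant or tends to infinity, and that $q=K$ always or never.

*Step 1: lower bounds.* Take $D=\lfloor(1-\zeta)q\rfloor$ levels. Level $d$ consists of $g_d\leqslant G$ parts lying in distinct blocks, where $G$ is a constant. Each part has $h$ entries equal to $\alpha_d=(\kappa_-\sqrt h)^{d-1}$. We shall choose the parameters so that
$$h\sum_dg_d\leqslant K,\qquad h\geqslant K/(2Gq).$$

Put $\tau_0=1$. Let $\tau_d$ be the first time such that all blocks of level $d$ are visited during $[\tau_{d-1},\tau_d]$. We claim that peeling removes a part of level $d$ exactly at the first visit to its block from time $\tau_{d-1}$ on.

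To see this by induction, consider a visit at a time $t$ with $\tau_{d-1}\leqslant t<\tau_d$. Some part of level $d$ remains in another block. Its norm is $\alpha_{d+1}/\kappa_-$, so it protects all deeper levels. The total norm remaining in the other blocks is at most $\sqrt K\alpha_d<\alpha_d/\kappa_-$. Hence the entries of levels at most $d$ in the current block are removed.

If $T<\tau_D$, a part of level $D$ survives. By theorem 5.2, outside an event of probability $o(1)$ the squared relative error is then at least
$$\frac{h(\kappa_-^2h)^{D-1}}{2K}\geqslant(40G\Gamma q)^{-D}>\epsilon^2,$$
where the last inequality uses (6.2). It remains to bound $\tau_D$ from below. By theorem 5.2 again, we may suppose that the order rule is blind, and extend it arbitrarily beyond time $T$.

Place the levels in independent uniformly random sets of blocks. List the distinct blocks in the order of their first visits from time $\tau_{d-1}$ on. By blindness and symmetry, the positions of level $d$ in this list form a uniform $g_d$-subset of $[p]$, independently of the earlier levels. Its maximum $Z_d$ has mean $(p+1)\psi(g_d)$, and $\tau_d-\tau_{d-1}\geqslant Z_d-1$. Chebyshev's inequality gives, with probability $1-o(1)$,
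$$\tau_D\geqslant\sum_d\big((p+1)\psi(g_d)-1\big)-o(pq).$$

We now choose the parameters.

- If $p$ is constant and $K\geqslant pq$, take $g_d=G=p$ and $h=\lfloor K/(pq)\rfloor$. Then $\tau_D\geqslant(p-1)D$.
- If $p\to\infty$ and $\sigma=\infty$, take $g_d=G$ and $h=\lfloor K/(Gq)\rfloor$. Then $\tau_D\geqslant(\psi(G)-o(1))pD$, and $G$ is arbitrary.
- If $p\to\infty$ and $\sigma<\infty$, take $h=1$, $G=\lfloor\sigma\rfloor+1$ and $g_d\in\{G-1,G\}$ with average tending to $\sigma$. Then $\tau_D\geqslant(\psi(\sigma)-o(1))pD$.

If $q=K$, take $g_d=h=1$ and instead place each level uniformly among the $p-1$ blocks that do not hold the preceding level. The same argument bounds the increments of $\tau_d$ below by independent uniform variables on $[p-1]$. Hence $\tau_D\geqslant(1-o(1))pD/2$.

Letting $\zeta\to0$ proves all the lower bounds.

*Step 2: upper bound for $q=K$.* After an arbitrary first visit, let ODP work in *runs*. A run visits the $p-1$ blocks other than the last visited one, in a fresh uniformly random order. Cut the run off at the end of the first visit that selects an index.

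Work on the event of theorem 4.2. The largest missing entry has modulus at least $E/\sqrt K>\kappa_0E$. It is therefore not in the last visited block, and the run ends no later than the visit to its block. That visit has mean position $p/2$. There are at most $K$ runs. By Chebyshev's inequality for martingales, ODP halts within $(1+o(1))pK/2$ visits with probability $1-o(1)$.

*Step 3: upper bound for $q<K$ and $\sigma<\infty$.* Fix a large $H$, and put $\lambda=3H\kappa_0=o(1)$. Draw $\omega$ uniformly from $[0,1]$ and define the targets
$$\Theta_k=\lambda^{k-\omega}\|y\|,\qquad k\geqslant0.$$
Use runs as in step 2, with a different cut-off. A run that starts with $\Theta_k<\|r\|\leqslant\Theta_{k-1}$ has target $k$, and is cut off when a visit ends with $\|r\|\leqslant\Theta_k$. By (6.2), the number of targets used before halting is at most
$$\frac{\ln(6/\epsilon)}{\ln(1/\lambda)}+2\leqslant(1+o(1))q.$$

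Consider a run with target $k$. Throughout it, $E\leqslant3\Theta_{k-1}$. So every block visited in this run, or just before it, is left with missing entries of modulus at most $3\kappa_0\Theta_{k-1}=\Theta_k/H$.

Let $V$ be the set of indices missing at the start of the run with $|x_j^*|>\Theta_k/H$. Let $\tau$ be the position, in the run's random order, of the last block meeting $V$, with $\tau=0$ if there is none. Given the past, $\mathbb E\tau\leqslant p\psi(|V|)$.

Call the run *heavy* if, after $\tau$ visits, ODP has not halted and $\|r\|>\Theta_k$. At that moment $E>\Theta_k/2$, while all missing entries are at most $\Theta_k/H$. Unless ODP halts, $E^2$ has been halved by the end of the next two runs:

- If one of them is complete, it multiplies $E^2$ by at most $K\kappa_0^2\leqslant1/2$.
- If both are cut off, then $E\leqslant3\Theta_{k+1}\leqslant\Theta_k/4$.

Thus at least $H^2/8$ indices are selected during these three runs. There are consequently at most $24K/H^2+3$ heavy runs. A run that is not the first for its target follows a heavy run. The total number of visits is therefore at most
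$$1+\sum_{\text{first runs}}\tau+2p\,(24K/H^2+3). \tag{6.3}$$

For target $k$, the entries indexed by $V$ have moduli in $(\Theta_k/H,3\Theta_{k-1}]$. A given modulus lies in at most two of these intervals. It lies in two only if it belongs to $(\Theta_k/H,3\Theta_k]$ for some $k$. Over the choice of $\omega$, this has probability at most $\ln(3H)/\ln(1/\lambda)=o(1)$. Hence, with probability $1-o(1)$, the sum of $|V|$ over first runs is at most $(1+o(1))K$.

The function $\psi$ is increasing and concave, and $\psi(0)=0$. So the conditional means of the variables $\tau$ in (6.3) add up to at most $(\psi(\sigma)+o(1))pq$. Their martingale fluctuation has variance $O(p^2q)$. With probability $1-o(1)$, the bound (6.3) is therefore at most
$$\big(\psi(\sigma)+48\sigma/H^2+o(1)\big)pq.$$
Letting $H\to\infty$ completes the proof. □

## 7. Conclusions

For noiseless Gaussian measurements in the regime (5.4), a deterministic peeling process limits every decomposition method, including GDP with any inner solver. Given a sufficient budget, ODP keeps up with that process up to a constant factor in the threshold. The Gauss–Seidel order is the best fixed order and saves a factor $p/(p-1)$ over the Jacobi order. Randomized restarts save a further factor $2(p-1)/p$ at very high accuracy, and no order does better asymptotically.

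We have not shown that GDP itself attains these bounds. The leading constant of $\mathcal T_{\rm ad}$ for bounded $p$ and $1<K/q_\epsilon<p$ remains open. So does the case in which $n$ is only a constant multiple of $m$.
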